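# Limits of fixed and random effects selection in additive mixed models with subject-level covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Gaussian additive model with a random intercept. A fixed number $P$ of covariates is recorded once for each of $N$ subjects, the components have Hölder smoothness $d$, and each subject is measured $N^\kappa$ times, where $\kappa>2d-1/2$. We find the exact minimax exponent for selecting the random intercept when $P\ge2$, and for selecting an additive component when $P\ge3$ and the intercept variance is suitably small. Neither exponent improves after $N^{2d}$ replicates per subject. From that point on, the smallest selectable squared effect is $N^{-2d-2d/(4d+1)+o(1)}$ for the uniform design. It is $N^{-2d+o(1)}$ if the design density is only known to be continuous and bounded above and below. For Hölder densities with uniform marginals, an explicit formula with infinitely many phases joins these two values. With one covariate and enough replicates, a polynomially smaller random intercept can be selected. Thus the dimensionality reduction principle for additive models fails for this problem.

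**AMS 2000 subject classifications:** Primary 62G08; secondary 62G10, 62C20.

**Keywords and phrases:** Additive mixed model, minimax lower bound, random intercept, variable selection.

## 1. Introduction

This paper asks how weak an effect can be and still be selected in a nonparametric additive mixed model. Let subject $i$ have covariates $X_i=(X_{i1},\dots,X_{iP})$ and responses

$$Y_{ij}=\mu+\sum_{p=1}^Pf_p(X_{ip})+u_i+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,k.\tag{1}$$

The $f_p$ are centered functions of Hölder smoothness $d$. The $X_i$ have an unknown density $\pi$ on $[0,1]^P$, $u_i\sim N(0,\theta^2)$, $\epsilon_{ij}\sim N(0,1)$, and all these variables are independent. Write $f=\mu+\sum_pf_p$. The covariates and subject means are sufficient, and

$$\bar Y_i\mid X_i\sim N(f(X_i),\tau^2),\qquad \tau^2=\theta^2+1/k.$$

We take $k=\lceil N^\kappa\rceil$, allow $\kappa=\infty$ to mean $1/k=0$, and put $\bar\kappa=\min(\kappa,2d)$.

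Model (1) is the random intercept model of Lai, Huang and Lee (2012), with covariates that stay constant across replicates. Those authors select both kinds of effects by the adaptive group lasso and BIC. They prove consistency for fixed effects of fixed size, with error bounds in terms of the total sample size $Nk$. Their proofs treat the covariates of different observations as independent, and do not cover random effects selection.

With subject-level covariates the two kinds of effects compete, because a component that oscillates between the $N$ design points resembles a random intercept. To measure how far any method can go, we consider the problems

$$\text{(R)}\quad\theta=0\ \text{ against }\ \theta^2\ge N^{-e},\qquad\qquad\text{(F)}\quad f_p=0\ \text{ against }\ \|f_p\|^2\ge N^{-e}.$$

Suppose that $\kappa>2d-1/2$, and that $\pi$ is bounded above and below, has uniform marginals, and has Hölder smoothness $0<\gamma\le\min(d,1)$. Put $q=1-\gamma/d$ and

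$$s_{2J+1}=1+2(q+\dots+q^J),\qquad s_{2J}=\frac{4d}{2d+\gamma}(1+q+\dots+q^{J-1}),$$

$$a_\ell=\frac{\ell+1+2\bar\kappa}{4d+s_\ell},\qquad a_R=\min_{\ell\ge1}a_\ell,\qquad a_F=\min_{\ell\text{ odd}}a_\ell.\tag{2}$$

We prove that the critical value of $e$ is $2da_R$ in (R) when $P\ge2$. It is $2da_F$ in (F) when $P\ge3$ and $\theta^2=O(N^{-\bar\kappa})$.

The closest earlier work concerns variance estimation at a constant noise level, where rates slower than $N^{-1/2}$ arise only for very rough functions. For one equally spaced covariate and $d<1/4$, the rate is $N^{-2d}$ (Wang *et al.*, 2008). Shen *et al.* (2020) show that it is $N^{-4d/(4d+1)}$ for a random design. They obtain the same rate for additive models with independent covariates, in agreement with the dimensionality reduction principle of Stone (1985, 1986). Aronow and Lopatto (2026) and Dobriban *et al.* (2026) study non-additive regression under rough designs.

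Formula (2) gives the exponent of Shen *et al.* when $\kappa=0$ and $\ell=1$. It also covers dependent covariates and vanishing noise. With vanishing noise, every smoothness $d$ is affected and the agreement with the one-covariate problem ends.

Our estimators are truncated higher-order expansions of the kind introduced by Robins *et al.* (2008, 2017); see also Kong and Valiant (2018). Perturbing the design density together with the regression function goes back to Robins *et al.* (2009). Splitting the sample into small groups of nearby points is used by Shen *et al.* (2020) and Aronow and Lopatto (2026). We add a lower bound on the noise that two components create for each other, a least favorable chain of perturbations at geometrically related resolutions, and a truncation rule that matches this chain.

Sections 2 to 4 construct the selection procedure, and Section 5 states the theorems. Section 6 presents the least favorable example. The proofs are in the appendices.

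## 2. Spline representation of the fixed effects

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Constants $c,C>0$ depend neither on $N$ nor on the unknown parameters. We write $\lesssim$ for an inequality up to a constant and a fixed power of $\log N$. In Sections 2 to 4, $\pi$ is as described before (2).

Let $\mathbb H$ be the space of additive functions in $L^2([0,1]^P)$. Let $Q_p$ be the orthogonal projection onto the centered functions of the $p$th coordinate. For $m$ a power of two, let $\mathbb H_m\subset\mathbb H$ contain the functions whose components are polynomials of degree at most $\lceil d\rceil$ on each of $m$ equal intervals. The orthogonal projection $\Pi^m$ onto $\mathbb H_m$ and its kernel $K^m$ satisfy the standard bounds

$$|K^m|\le Cm,\qquad\|\Pi^mg\|_\infty\le C\|g\|_\infty,\qquad\|g-\Pi^mg\|_\infty\le Cm^{-s}\|g\|_{C^s}\tag{3}$$

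for $g\in\mathbb H$ and $0<s\le d$.

Let $m_0$ and $m_1$ be the least powers of two that are at least $N$ and $N^2$. Split $\mathbb H$ into $O(\log N)$ orthogonal blocks, labeled by their resolution:

$$\Pi_0=\Pi^{m_0},\qquad\Pi_x=\Pi^{2m}-\Pi^m\quad(x=\log_Nm,\ m_0\le m<m_1),\qquad\Pi_2=I-\Pi^{m_1}.$$

Each label is $0$ or lies in $[1,2]$. All these projections commute with $Q_p$.

Define the Gram operator $A$ on $\mathbb H$ by $\langle g,Ag'\rangle=\mathrm E\,g(X)g'(X)$. Since the marginals are uniform, $A=I+T$, where $T$ has the kernel

$$\sum_{p\ne p'}\{\pi_{pp'}(t_p,t'_{p'})-1\}$$

and the $\pi_{pp'}$ are the bivariate marginals. By (3),

$$\|\Pi_xf\|\le CN^{-dx},\qquad\|\Pi_xT\|=\|T\Pi_x\|\le CN^{-\gamma x}.\tag{4}$$

## 3. Parameter estimation

Divide the subjects into a sufficiently large fixed number of subsamples, each of size proportional to $N$. Write $\mathbb P_n$ for the average over one subsample. Given a current estimate $\hat f$, put $r=f-\hat f$ and $R=\bar Y-\hat f(X)$. On $\mathbb H_{m_1}$ define

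$$\langle g,\hat Ag'\rangle=\mathbb P_n[g(X)g'(X)],\qquad\langle g,\hat\xi\rangle=\mathbb P_n[g(X)R].$$

These are unbiased for the compressions of $A$ and $Ar$ to $\mathbb H_{m_1}$. Within any product below, each occurrence of $\hat A$ or $\hat\xi$ uses its own subsample, not used by the initial estimates.

### 3.1. Initial estimates

Take $m_*\asymp N^{1/8}$ and set

$$\hat T=\Pi^{m_*}(\hat A-I)\Pi^{m_*},\qquad B=(I+\hat T)^{-1},\qquad S=I-BA.$$

If the inverse does not exist, take $B=I$. The operator $B$ is self-adjoint and commutes with every $\Pi_x$.

Fix $0<\eta<1/2$ and take $m\asymp N^{1-\eta}$. Starting from $\hat f=0$, repeat the update

$$\hat f\leftarrow\hat f+B\Pi^m\hat\xi$$

on $\lceil d/\min(\gamma/8,\eta/3)\rceil$ fresh subsamples. From now on $B$ and $\hat f$ are held fixed.

### 3.2. Fixed component estimation

We estimate selected terms of the series $r=\sum_{j\ge0}S^jBAr$. A *word* is a finite sequence $w=(x_1,\dots,x_j)$ of labels. Define

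$$S_w=\Pi_{x_1}S\Pi_{x_2}\cdots S\Pi_{x_j},\qquad\hat r_w=\Pi_{x_1}(I-B\hat A)\Pi_{x_2}\cdots(I-B\hat A)\Pi_{x_j}B\hat\xi.$$

If all labels are below $2$, then $\mathrm E\hat r_w=S_w(I-S)r$. Give the letters of $w$ the positions

$$z_1=0,\qquad z_{i+1}=z_i+\gamma\max(x_i,x_{i+1},1/8).$$

Let $\mathcal W_F$ consist of the words with $dx_i+z_i\le da_F$ for all $i$. Compute two independent copies $\tilde f,\tilde f'$ of $\hat f+\sum_{w\in\mathcal W_F}\hat r_w$. Our estimate of $\|f_p\|^2$ is

$$U_p=\langle Q_p\tilde f,Q_p\tilde f'\rangle.$$

### 3.3. Random component estimation

Let $\mathcal W_R$ consist of the words with

$$\omega(i,i'):=d(x_i+x_{i'})+|z_i-z_{i'}|\le2da_R\quad\text{for all }i,i'.\tag{5}$$

Our estimate of $\theta^2$ is

$$U_0=\mathbb P_nR^2-\sum_{w\in\mathcal W_R}\langle\hat\xi,\hat r_w\rangle-\frac1k.$$

## 4. Selection of the effects

Keep the random intercept if $U_0>N^{-e}/2$. Keep $f_p$ if

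$$\|Q_p\hat f\|_\infty>N^{-\bar\kappa/2+d\eta}\log N\qquad\text{or}\qquad U_p>N^{-e}/2.\tag{6}$$

The $s_\ell$ are bounded, so the minima in (2) are attained. Since $s_\ell\le\ell$ and $1+2\bar\kappa>4d$, we have

$$1<a_R\le a_F\le a_1<2.$$

Hence the words in $\mathcal W_R$ and $\mathcal W_F$ never use the label $2$. They have bounded length, and their number is at most a power of $\log N$.

## 5. Theoretical results

We use the following conditions.

**(C.1)** The constants $P$, $d>0$, $L>1$ and $\kappa\in[0,\infty]$ are fixed and known, and $\kappa>2d-1/2$.

**(C.2)** $|\mu|\le L$, $\theta\le1$, $\mathrm Ef_p(X_{ip})=0$ and $\|f_p\|_{C^d}\le L$. For integer $d$, this norm controls the Lipschitz constant of the derivative of order $d-1$.

**(C.3)** In problem (F) only, $\theta^2\le LN^{-\bar\kappa}$.

Condition (C.3) holds if the conditional covariance matrix of the responses has norm $1+k\theta^2\le L$. Boundedness of this norm is condition (A.7) of Lai, Huang and Lee (2012).

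Let $\mathcal D_0$ be the class of continuous densities with $1/L\le\pi\le L$. For $\gamma>0$, let $\mathcal D_\gamma\subset\mathcal D_0$ contain those with uniform marginals and $|\pi(t)-\pi(t')|\le L|t-t'|^\gamma$.

The risk of a test is the sum of its two maximal error probabilities. We call $e^*$ the *selection exponent* of a problem if some tests have risk tending to zero for each $e<e^*$, while the minimax risk tends to one for each $e>e^*$.

**Theorem 1** (Hölder design). *Assume (C.1)–(C.3), and let $\pi$ range over $\mathcal D_\gamma$, where $0<\gamma\le\min(d,1)$.*

1. *If $P\ge2$, the selection exponent of (R) is $2da_R$.*
2. *If $P\ge3$, the selection exponent of (F) is $2da_F$. The lower bound holds even when $\theta=0$ is known.*

**Corollary 1.** *As $\gamma\downarrow0$, both exponents tend to $2d$ and the minimizing indices in (2) tend to infinity.*

*Proof.* We have $a_\ell\ge(\ell+1+2\bar\kappa)/(\ell+4d)>1$, and $a_\ell$ tends to this lower bound as $\gamma\downarrow0$. The bound tends to one as $\ell\to\infty$. □

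**Theorem 2** (Uniform and continuous designs). *Assume (C.1)–(C.3), with $P\ge2$ in (R) and $P\ge3$ in (F).*

1. *If $\pi\equiv1$ is known, both selection exponents equal $4d(1+\bar\kappa)/(4d+1)$.*
2. *If $\pi$ ranges over $\mathcal D_0$, both selection exponents equal $2d$.*

None of these exponents exceeds $2d+2d/(4d+1)$, even with infinitely many replicates. One covariate behaves differently.

**Theorem 3** (One covariate). *Assume (C.1) and (C.2), with $P=1$, $\pi\in\mathcal D_0$ and $\kappa\ge2d+2\min(d,1)$. Then (R) admits tests with risk tending to zero for every $e<2d+2\min(d,1)$.*

Table 1 evaluates the exponents for Lipschitz components. With one covariate and $\kappa\ge4$, every $e<4$ would be attainable in (R).

*Table 1. Selection exponents for $d=1$ and $\kappa\ge2$, with the minimizing $\ell$ in parentheses.*

| Design | $\mathcal D_0$ | $\mathcal D_{0.01}$ | $\mathcal D_{0.1}$ | $\mathcal D_{0.17}$ | Uniform |
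|---|---|---|---|---|---|
| (R), $P\ge2$ | 2 | 2.168 (16) | 2.353 (3) | 2.396 (2) | 2.4 |
| (F), $P\ge3$ | 2 | 2.168 (17) | 2.353 (3) | 2.4 (1) | 2.4 |

## 6. The least favorable example

Let $a=a_R$ in problem (R) and $a=a_F$ in problem (F), and put $b=1+2\bar\kappa-4da$. By (2),

$$as_j-j\le b\tag{7}$$

for all $j$ in (R) and all odd $j$ in (F). In particular $b\ge a-1>0$. Let $\ell$ be the smallest such index that gives equality.

### 6.1. A chain of resolutions

Define a symmetric sequence $x_1,\dots,x_\ell$ as follows. If $\ell$ is odd, its central entry is $a$. If $\ell$ is even, its two central entries are $2da/(2d+\gamma)$. Each step away from the center multiplies the entry by $q$. Then

$$\sum_l(x_l-1)=b,\qquad2dx_1+\gamma\sum_{l<\ell}\max(x_l,x_{l+1})=2da,\tag{8}$$

and $dx_1+\gamma(x_2+\dots+x_l)=dx_l$ for $l\le\lceil\ell/2\rceil$.

All entries exceed one. For $\ell\le2$ this follows from $b>0$. For $\ell\ge3$, minimality of $\ell$ gives $2(x_1-1)=b-\{as_{\ell-2}-(\ell-2)\}>0$.

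Fix a small $\eta>0$, and set

$$h_l=N^{-x_l},\qquad\rho_l=N^{-\eta}\min(h_l,h_{l+1})^\gamma,\qquad\alpha=N^{-\eta}h_1^d.$$

Let $\Sigma$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $\rho_l$. Define

$$v^\pm=\alpha(1,0,\dots,0,\pm1)',\qquad\beta^\pm=\Sigma^{-1}v^\pm,$$

where $v^\pm=\alpha(1\pm1)$ if $\ell=1$. The cofactor formula gives $|(\Sigma^{-1})_{ll'}|\sim\rho_l\cdots\rho_{l'-1}$ for $l\le l'$. The identities above and symmetry therefore yield

$$|\beta_l^\pm|\le CN^{-\eta}h_l^d,\tag{9}$$

$$\Delta:=\beta^{+\prime}\Sigma\beta^+-\beta^{-\prime}\Sigma\beta^-=4\alpha^2(\Sigma^{-1})_{1\ell},\qquad|\Delta|\asymp\alpha^2\prod_l\rho_l=N^{-2da-(\ell+1)\eta}.\tag{10}$$

### 6.2. The two priors

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$. A *field of scale $h$* is the process $t\mapsto\int\psi(t/h-s)\,dW(s)$, where $W$ is a two-sided Brownian motion. It is stationary and Gaussian with variance one. Its restrictions to sets more than $h$ apart are independent.

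Let $G_l$ be a field of scale $h_l$. Attach it to coordinate $p(l)=1$ for odd $l$ and $p(l)=2$ for even $l$, and write $G(t)=(G_l(t_{p(l)}))_l$. Put

$$\eta'=\min\{x_1-1,\ \eta/(4d+4)\},\qquad h_0=N^{-1-\eta'},\qquad\alpha_0=N^{-\eta'}h_0^d.$$

Let $F_1,F_2$ be fields of scale $h_0$, and take all the fields independent. The two regression functions are

$$f^\pm(t)=\beta^{\pm\prime}G(t)+\alpha_0\{F_1(t_1)+F_2(t_2)\}.\tag{11}$$

Let $\Lambda$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$, and put $\lambda(t)=\Lambda(G(t))$. Write $\lambda_p$ for the $p$th marginal of $\lambda$ and $\bar\lambda$ for its integral. Under both signs, the design density is

$$\pi=\lambda-\sum_p(\lambda_p-\bar\lambda)-(\bar\lambda-1).\tag{12}$$

Its marginals are exactly uniform.

For (R), take $\theta_+^2=\max(-\Delta,0)$ and $\theta_-^2=\max(\Delta,0)$. Exactly one of the two models has a random intercept.

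For (F), take $\theta_\pm=0$ and use two independent chains. Thus $\Sigma$ becomes $\Sigma\oplus\Sigma$, and $\beta^\pm$ in (11) becomes $(\beta^\pm,\beta^\mp)$. Move the central field of the first chain to coordinate 3, which we take to be the tested coordinate. By symmetry the central entry of $\beta^-$ is zero, while that of $\beta^+$ has square of order $|\Delta|$. Exactly one of the two models has $f_3\ne0$.

The fields $F_1$ and $F_2$ act as noise that replication cannot remove. The sign affects the covariance of two subjects only if a path of close pairs joins them and passes through every resolution of the chain. The proof shows that there are too few such paths.

## 7. Summary

With subject-level covariates and $\kappa>2d-1/2$, Theorems 1 and 2 give the exact polynomial limits of selection for the design classes considered. These limits stop improving at $N^{2d}$ replicates. They depend on the smoothness of the dependence between covariates, and they can differ for fixed and random effects. We have not determined the $N^{o(1)}$ factors, the exponent of (F) for $P=2$, or the exponents for Hölder densities with unknown marginals.

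## Appendix A: Lemmas

Lemmas 1 to 4 concern the estimators of Section 3, under the assumptions of Theorem 1. Put $\bar\tau=\theta+N^{-\bar\kappa/2+d\eta}$.

**Lemma 1.** *With probability tending to one uniformly, $B$ is bounded on $L^2$ and $L^\infty$, and*

$$\|\Pi_xS\Pi_y\|\le CN^{-\gamma\max(x,y,1/8)},\qquad\tau+\|r\|_\infty\le C\bar\tau,\qquad\|\Pi_xr\|+\|\Pi_xB^{-1}r\|\le CN^{-dx}.$$

*Proof.* By (3), $\hat T-\Pi^{m_*}T\Pi^{m_*}$ has Hilbert–Schmidt norm $O_p(m_*/\sqrt N)$. Its kernel is therefore uniformly $O_p(m_*^2/\sqrt N)=O_p(N^{-1/4})$. Adding the approximation error $Cm_*^{-\gamma}$, we find that the kernel of $\hat T-T$ is bounded by $CN^{-\gamma/8}$ with probability tending to one.

Since $A\succeq I/L$, the operator $B$ is then bounded on $L^2$. The identity $B=I-\hat TB$ bounds it on $L^\infty$. Hence $S=B(\hat T-T)$ has norm at most $CN^{-\gamma/8}$ on both spaces. If $x$ or $y$ is nonzero, then $\Pi_xS\Pi_y=-B\Pi_xT\Pi_y$, and (4) applies. This proves the first bound.

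One update of $\hat f$ replaces $r$ by

$$(I-\Pi^m)f+\Pi^mSr-B\Pi^m(\hat\xi-\mathrm E\hat\xi).$$

Apply Bernstein's inequality to $\varphi(X_p)R$ for each of the $O(m)$ local orthonormal polynomials $\varphi$, which satisfy $|\varphi|\le C\sqrt m$. With probability tending to one, the last term is uniformly at most $C(\tau+\|r\|_\infty)\sqrt{m\log N/N}$. The new error is thus at most

$$Cm^{-d}+CN^{-\min(\gamma/8,\eta/3)}(\tau+\|r\|_\infty).$$

After all the updates, $\|r\|_\infty\le C(m^{-d}+\tau)\le C\min(\bar\tau,1)$. Finally, $\Pi_xB^{-1}r=\Pi_xr=\Pi_xf$ for $x\ne0$. □

In Lemmas 2 and 4 we condition on initial estimates that satisfy Lemma 1.

**Lemma 2.** *We have $\|\mathrm E\tilde f-f\|\lesssim N^{-da_F}$ and $|\mathrm EU_0-\theta^2|\lesssim N^{-2da_R}$.*

*Proof.* The set $\mathcal W_F$ is closed under taking prefixes. So $I-\sum_{w\in\mathcal W_F}S_w(I-S)$ is the sum of $S_w$ over the words outside $\mathcal W_F$ whose nonempty proper prefixes all lie in it. For such a word of length $j$, Lemma 1 gives

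$$\|S_wr\|\le CN^{-z_j-dx_j}\le CN^{-da_F}.$$

Their number is at most a power of $\log N$, which proves the first claim.

For the second, write $a=a_R$ and $W=\sum_{w\in\mathcal W_R}S_w$. Since $A=B^{-1}(I-S)$,

$$\mathrm EU_0-\theta^2=\big\langle B^{-1}r,\ \{(I-S)-(I-S)W(I-S)\}r\big\rangle.$$

Expand the operator in braces in the $S_w$. Only words of bounded length occur, and a word of length $j$ contributes at most $CN^{-\omega(1,j)}$. It suffices to show that $\omega(1,j)>2da$ whenever its coefficient is nonzero.

Let $\chi$ be the indicator of $\mathcal W_R$, with $\chi(\emptyset)=1$. For $j=1$ the coefficient is $1-\chi(w)$, and the claim is immediate. For $j\ge2$ it is

$$-\chi(x_1,\dots,x_j)+\chi(x_2,\dots,x_j)+\chi(x_1,\dots,x_{j-1})-\chi(x_2,\dots,x_{j-1}).$$

The set $\mathcal W_R$ is closed under taking consecutive subwords. A nonzero coefficient therefore requires that $\chi(w)=0$, that the last indicator is one, and that the two middle indicators agree.

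If both middle indicators are one, only the pair $(1,j)$ can violate (5), as required.

If both are zero, then $\omega(1,i)>2da$ for some $i<j$, and $\omega(i',j)>2da$ for some $i'>1$. When $i$ and $i'$ are both interior,

$$\omega(1,j)\ge\omega(1,i)+\omega(i',j)-\omega(i,i')>2da.$$

When $i=1$, we have $x_1>a$. Then either $i'=j$ and $x_j>a$, or $x_{i'}\le a<x_1$ and $\omega(1,j)\ge\omega(i',j)$. Both cases give the claim. The case $i'=j$ is symmetric. □

**Lemma 3.** *With $b$ as in Section 6 for the respective problem,*

$$\sum_i(x_i-1)_+\le b\quad(w\in\mathcal W_R),\qquad(x_1-1)_++2\sum_{i\ge2}(x_i-1)_+\le b\quad(w\in\mathcal W_F).$$

*Proof.* Words consisting of zeros are trivial. Otherwise delete the zero letters and recompute the positions. This preserves the defining inequalities. For a word in $\mathcal W_F$ with $x_1=0$, keep the first place and fill it with a copy of the first nonzero letter. This also preserves the inequalities and does not decrease the sum. All letters are now at least one.

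For $\mathcal W_R$, the constraints are convex and invariant under reversal, and the sum is now affine. Averaging the sequence with its reversal, we may assume that it is symmetric. We then use (5) only for mirror pairs. Put $\delta=1-q$. Two cases remain.

*Words of $\mathcal W_F$, and symmetric sequences of odd length.* Read from the first letter, or from the center outwards, the entries $y_0,\dots,y_J$ satisfy

$$y_l+\delta(y_0+\dots+y_{l-1})\le a.$$

Their partial sums obey $\sigma_l\le a+q\sigma_{l-1}$. We must show that $2\sigma_J-y_0\le b+2J+1$. For $J=0$ this is (7). For $J\ge1$,

$$2\sigma_J-y_0\le2a(1+\dots+q^{J-1})+(2q^J-1)y_0.$$

The right side is affine in $y_0\in[0,a]$. It equals $as_{2J+1}$ at $y_0=a$, and $as_{2J-1}+a$ at $y_0=0$. Both values are at most $b+2J+1$, by (7) and $a<2$.

*Symmetric sequences of even length.* Read from the center outwards, $y_1,\dots,y_J$ satisfy

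$$y_l+\delta y_1/2+\delta(y_1+\dots+y_{l-1})\le a.$$

We must show that $2\sigma_J\le b+2J$. We have $y_1\le a':=a/(1+\delta/2)$, which settles $J=1$. For $J\ge2$,

$$2\sigma_J\le(2a-\delta y_1)(1+\dots+q^{J-2})+2q^{J-1}y_1.$$

The right side equals $as_{2J}$ at $y_1=a'$. At $y_1=0$ it is at most $as_{2J-2}+a'$. Again (7) finishes the proof. □

**Lemma 4.** *The standard deviation of $U_0$ is $\lesssim\bar\tau^2N^{\bar\kappa-2da_R}$. If $\|Q_p\hat f\|_\infty\lesssim\bar\tau$, that of $U_p$ is $\lesssim\bar\tau^2N^{\bar\kappa-2da_F}$.*

*Proof.* Consider a product with independent empirical factors,

$$V=\langle\hat\xi,\ D_1\Pi_{y_1}\hat A\,D_2\Pi_{y_2}\cdots\hat A\,D_j\Pi_{y_j}\hat\xi\rangle,$$

where $j$ is bounded and each $D_i$ is a product of boundedly many copies of $B$ and $Q_p$. The kernel of $\Pi_y$ is at most $CN^{\max(y,1)}$ for $y<2$. Hence, for fixed $g$,

$$\mathrm E\|\Pi_y\hat Ag\|^2\le CN^{(y-1)_+}\|g\|^2,\qquad\mathrm E\|\Pi_y\hat\xi\|^2\le CN^{(y-1)_+}\bar\tau^2.\tag{13}$$

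Replace the empirical factors by their means, one at a time from the left. Each difference has one of the forms

$$(\mathbb P_n-\mathrm E)[Rg(X)],\qquad(\mathbb P_n-\mathrm E)[u(X)g(X)],\qquad(\mathbb P_n-\mathrm E)[u(X)R].$$

Here $g$ is the random product on the right, which is independent of the current subsample. The function $u$ comes from the means on the left. It satisfies $\|u\|_\infty\le C\bar\tau$, because $A$, $B$, $Q_p$ and $\Pi_y$ are self-adjoint and bounded on $L^\infty$.

The first two forms have second moment at most $C\bar\tau^2\mathrm E\|g\|^2/N$. The third has second moment at most $C\bar\tau^4/N$. By (13),

$$\operatorname{Var}V\le C\bar\tau^4N^{-1+\sum_i(y_i-1)_+}.$$

The same argument applies, up to logarithms, if the leftmost $\hat\xi$ is replaced by $Q_p\hat f$.

Now expand the factors $I-B\hat A$ in $U_0$ and $U_p$. Apart from constants and $\mathbb P_nR^2$, whose variance is at most $C\bar\tau^4/N$, all terms have the forms just treated. Their number is at most a power of $\log N$.

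In a term involving one word, the $y_i$ form a subsequence of that word. A term $\langle\hat r_w,Q_p\hat r'_{w'}\rangle$ vanishes unless the two words have the same first letter, and that letter is counted once. Lemma 3, averaged over the two words if necessary, gives $\sum_i(y_i-1)_+\le b$. Finally, $(b-1)/2=\bar\kappa-2da$. □

The remaining lemmas concern Section 6. Two subjects are *linked in coordinate $p$* if their $p$th covariates differ by at most $h_0$. The connected classes of these links are called *$p$-clumps*. The *incidence graph* joins each subject to the $P$ clumps that contain it. Let $\mathcal E$ be the set of designs for which this graph is a forest with at most $M=\lceil2/\eta'\rceil$ subjects in each tree.

**Lemma 5.** *Fix points $t_1,\dots,t_n\in[0,1]^P$ whose incidence graph is a forest. Then $\mathrm E\prod_i\lambda(t_i)=1$. After the prior is reweighted by this product, the $G(t_i)$ are jointly Gaussian and centered, each has covariance $\Sigma$, and different trees are independent.*

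*If the subjects $i_0,\dots,i_s$ lie in this order on a path, then*

$$\operatorname{Cov}(G(t_{i_0}),G(t_{i_s}))=\Sigma D_1\Sigma\cdots D_s\Sigma.$$

*Here $D_j$ is diagonal. If the $j$th step passes through a $p$-clump, its $l$th entry is the prior correlation of $G_l$ at the two subjects when $p(l)=p$, and is zero otherwise.*

*Proof.* We use the standard sequential construction of a Gaussian Markov tree. To each $p$-clump attach the values, at its subjects, of the fields with $p(l)=p$. Under the prior these vectors are independent, because $h_l\le h_0$.

Root each tree at a subject and draw its vector from $N(0,\Sigma)$. On entering a clump, draw its remaining values from their prior conditional law given those at the parent subject. On entering a subject from a $p$-clump, draw its remaining entries from their conditional law under $N(0,\Sigma)$ given the entries with $p(l)=p$.

With $I$ in place of $\Sigma$, this procedure generates the prior. Fields attached to the same coordinate are never neighbors in a chain, so the corresponding entries are standard normal under both $N(0,\Sigma)$ and $N(0,I)$. Each subject therefore contributes exactly the likelihood ratio $\Lambda(G(t_i))$. This identifies the reweighted law and its total mass.

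Every step is linear and Gaussian. With the root at $i_0$, the conditional mean of $G(t_{i_j})$ given the earlier vectors on the path is $\Sigma D_jG(t_{i_{j-1}})$. The covariance formula follows. □

Let $\mathbb Q$ be the measure on fields and designs with density $1_{\mathcal E}\prod_i\lambda(X_i)$, relative to the product of the prior and Lebesgue measure. By Lemma 5, its design marginal is Lebesgue measure restricted to $\mathcal E$.

**Lemma 6.** *There is an event $\mathcal G$ for the fields, with probability tending to one, on which $f^\pm$ satisfy (C.2) and $\pi\in\mathcal D_\gamma$. In (F), also $\|f_3^+\|^2\ge c|\Delta|$ on $\mathcal G$.*

*If the fields are drawn conditionally on $\mathcal G$ and the design is then drawn from $\pi$, their joint law is within $o(1)$ of $\mathbb Q$ in total variation.*

*Proof.* Consider a field of scale $h\ge N^{-2}$. Gaussian concentration and a union bound over intervals of length $h$ show that, with probability tending to one, its $j$th derivative is at most $h^{-j}\log N$ on $[0,1]$ for all $j\le\lceil d\rceil$. Its $C^s$ norm is then at most $Ch^{-s}\log N$ for $s\le d$. By (9), the components of $f^\pm$ tend to zero in $C^d$. Their means can be absorbed in $\mu$.

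The identity $\Sigma^{-1}-I=(I-\Sigma)\Sigma^{-1}$ and symmetry give

$$|(\Sigma^{-1}-I)_{ll'}|\le CN^{-\eta}\min(h_l,h_{l'})^\gamma.$$

Since $2\log\lambda=-\log\det\Sigma-G'(\Sigma^{-1}-I)G$, both $\lambda$ and $\pi$ tend to one in $C^\gamma$. Thus $\pi\in\mathcal D_\gamma$.

The integrals $\int G_l$ and $\int G_l^2$ have means $0$ and $1$ and variances $O(h_l)$. This gives the claim about $f_3^+$.

By Lemma 5, $\mathrm E\lambda(t)\lambda(t')=1$ unless $t$ and $t'$ are linked in at least two coordinates. In all cases it is at most $\mathrm E\Lambda^2\le2$ for large $N$. Therefore

$$\mathrm E(\bar\lambda-1)^2\le Ch_0^2,\qquad\mathrm E\|\lambda_p-1\|^2\le Ch_0.$$

As $Nh_0\to0$, we may also require that $\bar\lambda^N\to1$ and $N\|\pi-\lambda/\bar\lambda\|^2\to0$ uniformly on $\mathcal G$. Both densities are bounded below. Subadditivity of the squared Hellinger distance then gives $\|\pi^{\otimes N}-\lambda^{\otimes N}\|_1\to0$.

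Next we show that $\mathcal E$ has probability tending to one under $\pi$. A component with more than $M$ subjects contains a tree of $M$ links. The expected number of these is at most $CN(Nh_0)^M\to0$.

Suppose the incidence graph has a cycle. Replace each passage through a clump by a simple path of links. The result contains a cycle of $j\ge2$ subjects whose links do not all use the same coordinate. Integrate first over a subject where the coordinate changes. This shows that such a cycle has probability at most $(Ch_0)^j$. The union bound is $\sum_{j\ge2}(CNh_0)^j\to0$.

Consequently $1_{\mathcal G}\mathbb Q$ is within $o(1)$ of the stated probability law. Since $\mathbb Q$ has mass at most one, $\mathbb Q(\mathcal G^c)\to0$. □

**Lemma 7.** *Let $\Gamma_p$ be the covariance matrix of $(F_p(X_{ip}))_i$ for a fixed design. On $\mathcal E$, $\Gamma_1+\Gamma_2\succeq cI$.*

*Proof.* The matrix $\Gamma_p$ is block diagonal, with one correlation matrix for each $p$-clump. Suppose that $u\ne0$ and $u'(\Gamma_1+\Gamma_2)u=0$. Then no 1-clump or 2-clump contains exactly one subject with $u_i\ne0$. These subjects and their clumps in the first two coordinates form a graph of minimum degree at least two. This is impossible in a forest.

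The argument works for any correlation matrices on the clumps. There are finitely many incidence trees with at most $M$ subjects, and correlation matrices of a given size form a compact set. The smallest eigenvalue is therefore bounded away from zero. □

## Appendix B: Proofs of theorems

*Proof of the upper bounds in Theorem 1.* Let $e<2da$, and choose $\eta$ with $2d(a-\eta)>e$.

In (R), Lemmas 2 and 4 bound the root mean squared error of $U_0$, up to logarithms, by

$$N^{-2d(a-\eta)}+\theta^2N^{\bar\kappa-2da}.$$

Since $\bar\kappa\le2d<2da$, we have $U_0-\theta^2=o_p(N^{-e}+\theta^2)$ uniformly. The test is therefore consistent.

In (F), Lemma 1 and (C.3) give $\|Q_pr\|_\infty\le CN^{-\bar\kappa/2+d\eta}$. For large $N$, the first inequality in (6) can thus hold only if $f_p\ne0$. If it fails, Lemma 4 shows that $U_p$ has standard deviation $o(N^{-e})$. Its mean is $\|Q_p\mathrm E\tilde f\|^2$, and $\|Q_p\mathrm E\tilde f-f_p\|=o(N^{-e/2})$ by Lemma 2. Both error probabilities tend to zero. □

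*Proof of the lower bounds in Theorem 1.* Let $e>2da$, and choose $\eta$ with $2da+(\ell+1)\eta<e$. By (10) and Lemma 6, the two priors conditioned on $\mathcal G$ are supported on the two hypotheses. It suffices to show that their data laws merge in total variation. By Lemma 6 we may compute these laws from $\mathbb Q$.

Given a design in $\mathcal E$, Lemma 5 shows that the subject means have law $N(0,\Omega^\pm)$. The diagonals of $\Omega^+$ and $\Omega^-$ agree. In (R) this follows from the choice of $\theta_\pm$. In (F) it follows because the two chains exchange their coefficients. By Lemma 7,

$$\lambda_{\min}(\Omega^\pm)^2\ge c\max(\alpha_0^4,k^{-2})\ge cN^{-2\bar\kappa-\eta}.\tag{14}$$

Consider two subjects joined by a path $i_0,\dots,i_s$, and put $H=D_1\Sigma D_2\cdots\Sigma D_s$ for one chain. By Lemma 5, this chain contributes $v^{\pm\prime}Hv^\pm$ to their covariance. Changing the sign changes this by

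$$2\alpha^2(H_{1\ell}+H_{\ell1}).$$

The entry $H_{1\ell}$ is a sum over walks $l_1=1,\dots,l_s=\ell$ with steps of size at most one. Their number is bounded because $s\le M$. Each walk crosses every edge of the chain, so its term has absolute value at most $\prod_l\rho_l$. The term vanishes unless

$$|X_{i_{j-1},p(l_j)}-X_{i_j,p(l_j)}|\le h_{l_j}\quad\text{for }j=1,\dots,s.$$

Each walk also visits every index, and $Nh_l\le1$. Under Lebesgue measure, the expected number of sequences of distinct subjects satisfying these inequalities is therefore at most

$$CN\prod_{l=1}^\ell(Nh_l)=CN^{1-b},$$

by (8). The same bounds hold for $H_{\ell1}$ and for the second chain. With $\|\cdot\|_F$ the Frobenius norm, (10) gives

$$\int_{\mathcal E}\|\Omega^+-\Omega^-\|_F^2\le C\Delta^2N^{1-b}\le CN^{-2\bar\kappa-2(\ell+1)\eta}.\tag{15}$$

The symmetrized Kullback–Leibler divergence of the two conditional laws is

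$$\tfrac12\operatorname{tr}\{(\Omega^-)^{-1}(\Omega^+-\Omega^-)(\Omega^+)^{-1}(\Omega^+-\Omega^-)\}.$$

By (14) and (15), its integral over $\mathcal E$ is at most $CN^{-(2\ell+1)\eta}$. The inequalities of Pinsker and Jensen show that the total variation distance tends to zero. □

*Proof of part 1 of Theorem 2.* For the lower bounds, use the preceding construction with $\ell=1$ and $a=a_1$. Minimality of $\ell$ was used only to ensure $x_1>1$, which holds here. In this case $\Sigma=I$ and $\pi\equiv1$.

For the upper bounds, apply Theorem 1 with $\gamma=\min(d,1)$. From $a_1\le(4d+2)/(4d+1)$ we get $a_1q\le1$ and $a_1(s_2-1)\le1$. Since $s_{j+2}-s_j\le2q$, it follows that $a_1s_j-j\le a_1-1$ for all $j$. Hence $a_R=a_F=a_1$. □

*Proof of part 2 of Theorem 2.* The lower bounds follow from $\mathcal D_\gamma\subset\mathcal D_0$ and Corollary 1.

For the upper bounds, let $e<2d$. Take $m\asymp N^{1-\eta}$ with $0<\eta<1/2$ and $2d(1-\eta)>e$. Let $H$ be the least squares hat matrix of $\mathbb H_m$. Let $H_0$ be the hat matrix with the $p$th component omitted. By (3) and the variance formula for Gaussian quadratic forms,

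$$\tilde\tau^2:=\frac{|(I-H)\bar Y|^2}{N-\operatorname{rank}H}=\tau^2+O_p(m^{-2d}+\tau^2N^{-1/2}).$$

Condition (C.1) gives $k^{-1}N^{-1/2}\le N^{-2d}$. Comparing $\tilde\tau^2-1/k$ with $N^{-e}/2$ therefore solves (R).

For (F), put $\zeta^2=N^{-1}|(H-H_0)(f(X_i))_i|^2$. Under (C.3),

$$N^{-1}\{|(H-H_0)\bar Y|^2-\tilde\tau^2\operatorname{rank}(H-H_0)\}=\zeta^2+O_p(m^{-2d}+\zeta m^{-d}).$$

If $f_p=0$, then $\zeta\le Cm^{-d}$.

For the alternative we use the matrix Chernoff bound (Tropp, 2012). It states that the average of $N$ i.i.d. positive semidefinite $D\times D$ matrices, with norm at most $K$ and mean at least $cI$, is at least $cI/2$ with probability at least $1-De^{-cN/(8K)}$. Here $D$ and $K$ are $O(m)$. So, with probability tending to one, the empirical norm on $\mathbb H_m$ is at least a constant times $\|\cdot\|$.

On this event, $\zeta\ge c\|Q_pf\|-Cm^{-d}$. Also $\|Q_pf\|\ge\|f_p\|/L$, because $f_p$ is centered under $\pi$. Comparing the displayed statistic with $m^{-d}N^{-e/2}$ solves (F). □

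*Proof of Theorem 3.* We use a close pair corrected by local interpolation, as in Aronow and Lopatto (2026) and Dobriban *et al.* (2026).

By the birthday bound, the closest two design points are at distance $\delta=O_p(N^{-2})$. Let $j=\lceil d\rceil$, and take $j+1$ consecutive design points that include this pair. Their diameter $D$ equals $\delta$ if $j=1$, and is $O_p(\log N/N)$ in general.

Let $c_i$ be the coefficients of the $j$th divided difference at these points. The mean value theorem for divided differences and the explicit formula for the $c_i$ give

$$\Big|\sum_ic_if(X_i)\Big|\le CD^{d-j},\qquad\Big(\sum_ic_i^2\Big)^{1/2}\ge\frac1{\delta D^{j-1}}.$$

Given the design, $Z=\sum_ic_i\bar Y_i/(\sum_ic_i^2)^{1/2}$ is normal with variance $\theta^2+1/k$. Its mean is at most $C\delta D^{d-1}$ in absolute value, which is $O_p(N^{-d-\min(d,1)})$ up to logarithms.

Choose $e<e'<2d+2\min(d,1)$, and keep the random intercept when $Z^2>N^{-e'}$. Under the null, $Z^2=o_p(N^{-e'})$. Under the alternative, the probability of dropping the intercept is at most $CN^{-(e'-e)/2}$. □

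## References

Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, **31**.

Lai, R. C. S., Huang, H.-C. and Lee, T. C. M. (2012) Fixed and random effects selection in nonparametric additive mixed models. *Electronic Journal of Statistics*, **6**, 810–842.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017) Minimax estimation of a functional on a structured high-dimensional model. *The Annals of Statistics*, **45**, 1951–1987.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

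Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electronic Journal of Statistics*, **3**, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020) Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, **48**, 3589–3618.

Stone, C. J. (1985) Additive regression and other nonparametric models. *The Annals of Statistics*, **13**, 689–705.

Stone, C. J. (1986) The dimensionality reduction principle for generalized additive models. *The Annals of Statistics*, **14**, 590–606.

Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, **36**, 646–664.
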